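\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{Positive eigenvalues and the density of a symmetric copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which summability conditions on the positive eigenvalues of a symmetric copula force it to have a square integrable density, when nothing is assumed about the negative spectrum. The critical power is $3/2$. If the positive eigenvalues $1=a_1\ge a_2\ge\cdots$ satisfy $\sum a_k^{3/2}<\infty$, then a density $c$ exists and $\iint c^2\le 2\sum a_k^{3/2}$. The constant $2$ is attained. Every weaker condition $\sum\Phi(a_k)<\infty$ is satisfied by a singular copula from Longla's sine family. A local form of the inequality is used to find the exact summability of the negative eigenvalues when $\sum a_k^p<\infty$, for every $p\le 3$. The sine copulas that generate $\psi$-mixing Markov chains are characterized by their positive eigenvalues.
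\end{abstract}

\section{Introduction}
A bivariate copula $C(u,v)$ is the joint distribution function of two variables $U,V$ that are uniform on $[0,1]$ (see Nelsen (2006) \cite{N}). It generates a stationary Markov chain with transition operator $Kf(u)=\mathbb{E}(f(V)\mid U=u)$, as explained in Darsow et al. (1992) \cite{DAR}. When the copula is symmetric, $K$ is self-adjoint, and its spectrum carries much of the information on the mixing of the chain (see Beare (2010) \cite{Beare}).

Several authors have built copulas from orthogonal expansions, among them Amblard et al. (2013) \cite{AGM} and Koudou et al. (2026) \cite{KNP}. Longla (2023) \cite{L} studied symmetric copulas with square integrable densities through the representation
\begin{equation}\label{cop}
C(u,v)=uv+\sum_{k=1}^\infty\lambda_k\int_0^u\varphi_k(x)dx\int_0^v\varphi_k(y)dy,\qquad \sum_{k=1}^\infty\lambda_k^2<\infty,
\end{equation}
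where $\{1,\varphi_1,\varphi_2,\dots\}$ is an orthonormal basis of eigenfunctions of $K$. He allows eigenvalues of both signs, and his sufficient condition for \eqref{cop} to be a copula treats the two signs differently. The summability condition in \eqref{cop} treats them alike. Yet they are not free of each other. For instance, a finite expansion has a non-negative trace, as noted in \cite{AGM}. This leads to the question of this paper. \emph{How small must the positive eigenvalues of a symmetric copula be, in order that they alone force it into the class \eqref{cop}?}

The trace suggests that summability of the positive eigenvalues is enough, and their square summability is necessary. We show that the exact power is $3/2$. At this power the density exists and obeys a sharp $L^2$ bound. For any larger power the copula can be singular, even when the $\varphi_k$ are cosines. We also find how fast the negative eigenvalues must decay. If the positive eigenvalues are in $\ell^p$ with $p\le 3$, the best space for the negative ones is $\ell^1$, $\ell^2$, $\ell^{2p-1}$ or $\ell^3$, according as $p$ lies in $(0,1]$, $(1,3/2]$, $[3/2,2]$ or $[2,3]$.

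The closest earlier results concern graphs. Zhang (2024) \cite[Theorem 1.16]{Z}, following R\"aty et al. (2023) \cite{RST}, bounded the number of edges of a graph in terms of its positive eigenvalues and its number of vertices. Because of the last quantity, that bound gives nothing in the limit that leads to a copula. Buhai et al. (2025) \cite{BHSV} obtained a bound that is free of the dimension. They showed that the number of eigenvalues below $-\tau$ is controlled by the number above $\tau^2/2$. Our inequalities imply Zhang's theorem and give a weighted form of this counting bound (Remarks \ref{rgraph} and \ref{rrank}). In harmonic analysis, Wiener and Wintner (1938) \cite{WW} found singular measures with Fourier coefficients in $\ell^p$ for $p>2$ (see also K\"orner (1978) \cite{Ko}). So the critical power is $2$ when coefficients of both signs are counted. To the best of our knowledge, the one-sided question has not been asked for copulas.

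Some of our tools are borrowed. The positivity used for the upper bounds is Schur's product theorem, in the form known as the Krein conditions (see Brouwer et al. (1989) \cite{BCN}). It was applied to spectra of general graphs by Ihringer (2023) \cite{Ih}, R\"aty et al. (2023) \cite{RST} and Jin et al. (2025) \cite{JMTZ}. The character sums in our examples are those of the Hermitian forms graphs \cite{BCN}. Elphick and Linz (2023) \cite{EL} used graphs with similar spectra to show that negative eigenvalues can dominate the sum of squares. Riesz products and Baire's theorem are standard devices for constructing singular measures. What we add is a choice of weights that removes the dimension from the upper bounds, and a construction that reverses the sign of Fourier coefficients while keeping a density concentrated.

The rest of the paper has four parts. Section 2 contains the bound on the density, the singular examples and the results on negative eigenvalues. Section 3 gives consequences for mixing. Section 4 comments on what remains open. All proofs are in the Appendix.

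\section{Positive eigenvalues and square integrable densities}
Throughout the paper $C$ is a symmetric copula, so $K$ is a self-adjoint contraction of $L^2(0,1)$ with $K1=1$. No density is assumed, and $K$ need not be compact. We therefore use the Courant--Fischer formula as a definition. With $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, put
\begin{equation}\label{ab}
a_k=\sup_{\dim E=k}\ \min_{f\in E,\,\|f\|=1}\langle Kf,f\rangle_+,\qquad
b_k=\sup_{\dim E=k}\ \min_{f\in E,\,\|f\|=1}\langle Kf,f\rangle_-,
\end{equation}
where $E$ runs over subspaces of $L^2(0,1)$. Both sequences are non-increasing with values in $[0,1]$, and $a_1=1$. Suppose that $K$ has an orthonormal basis of eigenfunctions. Then $a_k\to0$ exactly when the positive eigenvalues are finitely many or tend to $0$. In that case $(a_k)$ lists them with multiplicity, followed by zeros if needed. The sequence $(b_k)$ does the same for the absolute values of the negative eigenvalues.

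\subsection{A sharp bound on the density}
\begin{theorem}\label{main}
Let $C$ be a symmetric copula with $T=\sum_{k\ge1}a_k^{3/2}<\infty$. Then $C$ is absolutely continuous and its density $c$ is square integrable. The sums $S_+=\sum a_k^2$ and $S_-=\sum b_k^2$ satisfy
\begin{equation}\label{ell}
S_+^2-S_+S_-+S_-^2\le T^2 .
\end{equation}
In particular,
\begin{equation}\label{two}
\int_0^1\int_0^1c(u,v)^2dudv\le 2\sum_{k\ge1}a_k^{3/2}.
\end{equation}
Equality holds in \eqref{two} if and only if the non-zero eigenvalues of $K$ are $1$ and $-1$, with the same multiplicity.
\end{theorem}

\begin{example}
The density $c(u,v)=1-\operatorname{sign}(2u-1)\operatorname{sign}(2v-1)$ is one of the two non-mixing examples of Longla (2023) \cite{L}. Its non-zero eigenvalues are $1$ and $-1$, and both sides of \eqref{two} are equal to $2$.
\end{example}

\begin{example}
Theorem \ref{main} also restricts finite expansions. In \eqref{cop}, take $500$ coefficients equal to $-10^{-1}$, take $500{,}000$ equal to $10^{-4}$, and let the others vanish. Every trace $1+\sum\lambda_k^n$, $n\ge1$, is positive. But $S_++S_->6$ and $2T=3$. So no choice of the functions $\varphi_k$ gives a copula.
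\end{example}

\begin{remark}\label{rgraph}
The matrix form of \eqref{two}, which is Lemma \ref{matrix} in the Appendix, applies to any symmetric matrix with non-negative entries. For a graph with $m\ge1$ edges, $n$ vertices and eigenvalues $\theta_1\ge\dots\ge\theta_n$, it gives
\[ m\le\theta_1^{1/2}\sum_{\theta_i>0}\theta_i^{3/2}.\]
H\"older's inequality then yields $\sum_{\theta_i>0}\theta_i^2\ge m^{4/3}n^{-1/3}\theta_1^{-2/3}$, which is Theorem 1.16 of Zhang (2024) \cite{Z}.
\end{remark}

\subsection{Counter examples - singular sine copulas}
Following Longla (2023) \cite{L}, we call sine copula any copula of the form
\begin{equation}\label{sine}
C(u,v)=uv+\frac{2}{\pi^2}\sum_{k=1}^\infty\frac{\lambda_k}{k^2}\sin k\pi u\,\sin k\pi v .
\end{equation}
This means that $\varphi_k(x)=\sqrt2\cos k\pi x$ is an eigenfunction of $K$ with eigenvalue $\lambda_k$. Longla works under the sufficient condition $\sum|\lambda_k|\le1/2$. We admit every sequence for which \eqref{sine} is a copula. Such sequences are supplied by the following folding construction, where $\T=\mathbb{R}/\mathbb{Z}$ and $\hat\mu(k)=\int e^{-2\pi ikx}d\mu(x)$.

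\begin{lemma}\label{fold}
For any even probability measure $\mu$ on $\T$, formula \eqref{sine} with $\lambda_k=\hat\mu(k)$ defines a copula. This copula is singular when $\mu$ is singular.
\end{lemma}

The next theorem answers the question of the introduction. It also shows that a summability condition which does not guarantee a square integrable density does not guarantee an absolutely continuous part either.

\begin{theorem}\label{dich}
Let $\Phi:[0,1]\to[0,\infty)$ be continuous and non-decreasing, with $\Phi(0)=0$. The following statements are equivalent.
\begin{enumerate}
\item $\liminf_{t\downarrow0}\Phi(t)/t^{3/2}>0$.
\item Every symmetric copula with $\sum\Phi(a_k)<\infty$ has a square integrable density.
\item No singular sine copula satisfies $\sum\Phi(a_k)<\infty$.
\end{enumerate}
\end{theorem}

\begin{example}\label{sing}
Take $\Phi(t)=t^{3/2}/\log(e/t)$. Theorem \ref{dich} gives a singular sine copula with $\sum a_k^p<\infty$ for every $p>3/2$. The positive part of its operator $K$ has a square integrable kernel, although the copula is concentrated on a set of area zero.
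\end{example}

The power $3/2$ enters the construction in the following way. A quadratic phase modulo a prime $q$ replaces one positive Fourier coefficient by about $q^2$ negative ones of relative size $q^{-1}$ and about $q^3$ positive ones of relative size $q^{-2}$. The negative ones keep a fixed share of the sum of squares. The positive ones add at most a multiple of $q^3\Phi(q^{-2})$ to $\sum\Phi(a_k)$, and this can be made small exactly when statement 1 fails.

\subsection{Summability of the negative eigenvalues}
When $T=\infty$, the positive eigenvalues still control the negative ones at each scale. The eigenvalues below $-t$ are controlled by those above $t^2$.

\begin{theorem}\label{local}
For any symmetric copula and any $t\ge0$,
\begin{equation}\label{loc}
\sum_{k:\,b_k>t}b_k(b_k-t)\le2\sum_{k:\,a_k>t^2}a_k^{3/2}.
\end{equation}
Consequently, for every $p\ge3/2$,
\begin{equation}\label{lp}
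\sum_{k\ge1}b_k^{2p-1}\le4(p-1)\sum_{k\ge1}a_k^p .
\end{equation}
If $t^2$ is replaced by $\kappa t^2$ with $\kappa>1$, then \eqref{loc} is false with any constant in place of $2$.
\end{theorem}

\begin{remark}\label{rrank}
For $0<t<\tau$, Theorem 1.7 of Buhai et al. (2025) \cite{BHSV} bounds the number of $b_k\ge\tau$ of a graph by $(1-t^2)^2/(\tau^2-t^2)^2$ times the number of $a_k\ge t^2$. Inequality \eqref{loc} gives the factor $2/(\tau(\tau-t))$. For $t^2=\tau^2/2$ these factors have orders $\tau^{-4}$ and $\tau^{-2}$ respectively (the latter order is announced in their abstract). The main gain is the weight $a_k^{3/2}$, which is what produces the exponent $2p-1$.
\end{remark}

Let $\sigma(p)$ be the infimum of the numbers $s>0$ such that $\sum b_k^s<\infty$ for every symmetric copula with $\sum a_k^p<\infty$.

\begin{theorem}\label{expo}
We have
\begin{equation}\label{sig}
\sigma(p)=\begin{cases}
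1&\text{if } 0<p\le1,\\
2&\text{if } 1<p\le3/2,\\
2p-1&\text{if } 3/2\le p\le2,\\
2m+1&\text{if } 2m\le p\le2m+1,\quad m=1,2,\dots
\end{cases}
\end{equation}
For each of these $p$ the infimum is attained. Moreover, there is an absolutely continuous sine copula with $\sum a_k^p<\infty$ and $\sum b_k^s=\infty$ for all $s<\sigma(p)$.
\end{theorem}

The upper bounds $1$ and $2m+1$ come from traces of odd powers. On $(1,2)$ traces give only $\sigma(p)\le3$. Note also that $\sigma$ jumps at $p=1$, and that the conclusion $\sum b_k^2<\infty$ of Theorem \ref{main} cannot be improved to a smaller power by assuming $\sum a_k^p<\infty$ for some $p\in(1,3/2)$.

\section{Sine copulas and $\psi$-mixing}
Let $U_0,U_1,\dots$ be the stationary Markov chain generated by $C$ with uniform marginals. The copula $C^n$ of $(U_0,U_n)$ has operator $K^n$. The chain is $\psi$-mixing when
\[
\psi_n=\sup_{|A||B|>0}\frac{\big|P(U_0\in A,\,U_n\in B)-|A||B|\big|}{|A||B|}\longrightarrow0,
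\]
where $|A|$ is the Lebesgue measure of $A$. Longla (2023) \cite{L} obtained $\psi$-mixing for sine copulas with $\sum|\lambda_k|\le1/2$. On the whole family, this property depends only on the positive coefficients. The proof needs only the trace bounds of Section 2.

\begin{theorem}\label{mix}
The sine copula \eqref{sine} generates a $\psi$-mixing Markov chain if and only if $\sum(\lambda_k)_+^p<\infty$ for some $p>0$. In this case $\rho=\sup_k|\lambda_k|<1$, and for any odd integer $m\ge p$,
\[
\psi_n\le4\rho^{\,n-m}\sum_{k\ge1}a_k^m,\qquad n\ge m .
\]
\end{theorem}

Taking $m=3$ for the copula of Example \ref{sing} gives the following.

\begin{corollary}
There is a singular sine copula, with positive eigenvalues in $\ell^p$ for every $p>3/2$, whose Markov chain has $\psi_3<\infty$ and is exponentially $\psi$-mixing.
\end{corollary}

\section{Conclusion and comments}
We have shown that the representation \eqref{cop} follows from a condition on the positive eigenvalues alone, and that $3/2$ is the exact power in this condition. Inequalities \eqref{ell} and \eqref{loc} do not involve the eigenfunctions. They can therefore be used to reject a proposed list of coefficients before any basis is selected. Sine copulas are enough to show that all our exponents are sharp.

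Theorem \ref{expo} does not determine $\sigma(p)$ on the intervals $(2m+1,2m+2)$ with $m\ge1$. There it gives only $2m+1\le\sigma(p)\le2m+3$. In particular, we do not know whether the jump at $p=1$ has an analogue at $p=3$.

\section{Appendix of proofs}
\noindent{\bf A matrix inequality}

\begin{lemma}\label{matrix}
Let $A$ be a symmetric $N\times N$ matrix with non-negative entries, whose eigenvalues $\theta_k$ have maximum $1$. For $t\ge0$ put
\[
T=\sum_{\theta_k>t^2}\theta_k^{3/2},\quad S_+=\sum_{\theta_k>t^2}\theta_k^2,\quad S_-=\sum_{\theta_k<-t}\theta_k^2,\quad R=t\sum_{\theta_k<-t}|\theta_k| .
\]
Then $S_--R\le2T$. When $t=0$, we also have $S_+^2-S_+S_-+S_-^2\le T^2$ and $S_++S_-\le 2T$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{matrix}}

Let $e_k$ be orthonormal eigenvectors of $A$, and let $E_k=e_ke_k^\top$. For $\varepsilon>0$ define
\[
P=\sum_{\theta_k>t^2}\theta_kE_k,\qquad Q=\sum_{\theta_k<-t}|\theta_k|E_k,\qquad d_i=(P^{3/2})_{ii}+tQ_{ii}+\varepsilon .
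\]
Here $P^s=\sum_{\theta_k>t^2}\theta_k^sE_k$. The weights $d_i$ are positive and have sum $\Delta=T+R+N\varepsilon$. Consider the symmetric trilinear form
\[
[X,Y,Z]=\sum_{i,j}\frac{X_{ij}Y_{ij}Z_{ij}}{\sqrt{d_id_j}} .
\]
It satisfies
\begin{equation}\label{krein}
[E_k,E_l,E_m]=\Big(\sum_i\frac{e_k(i)e_l(i)e_m(i)}{\sqrt{d_i}}\Big)^2\ge0 .
\end{equation}
Put $\mathcal{L}(X)=[X,P,P]+[X,P,Q]+[X,Q,Q]$. We bound $\mathcal{L}(A)$ from above and from below.

By the arithmetic--geometric mean inequality, for $x,y,z\ge0$,
\[
3xyz\le x^{3/2}(yz)^{3/4}+y^{3/2}(zx)^{3/4}+z^{3/2}(xy)^{3/4}.
\]
Apply this to triples of eigenvalues of $P$ and sum with the weights \eqref{krein}. Since $P^{3/2}$ is positive semi-definite, $|(P^{3/2})_{ij}|\le\sqrt{d_id_j}$. Hence
\begin{equation}\label{PPP}
[P,P,P]\le[P^{3/2},P^{3/4},P^{3/4}]\le\sum_{i,j}\big((P^{3/4})_{ij}\big)^2=T .
\end{equation}
The matrix $P-Q+t^2I-A$ is a combination of the $E_k$ with non-negative coefficients. Also, $\mathcal{L}(P-Q)=[P,P,P]-[Q,Q,Q]$. So \eqref{krein} and \eqref{PPP} give
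\begin{equation}\label{up}
\mathcal{L}(A)\le\mathcal{L}(P-Q)+t^2\mathcal{L}(I)\le T+t^2\mathcal{L}(I).
\end{equation}
The non-zero eigenvalues of $P$ exceed $t^2$, so $tP_{ii}\le(P^{3/2})_{ii}$. Therefore
\begin{equation}\label{diag}
t^2\mathcal{L}(I)\le\sum_i\frac{(tP_{ii}+tQ_{ii})^2}{d_i}\le\Delta .
\end{equation}

For the lower bound, set $\omega_{ij}=A_{ij}\sqrt{d_id_j}$, $x_{ij}=P_{ij}/\sqrt{d_id_j}$ and $y_{ij}=Q_{ij}/\sqrt{d_id_j}$. The $\omega_{ij}$ are non-negative. Their sum lies in $(0,\Delta]$, because the largest eigenvalue of $A$ is $1$. Moreover,
\[
\mathcal{L}(A)=\sum\omega_{ij}(x_{ij}^2+x_{ij}y_{ij}+y_{ij}^2),
\]
\[
\sum\omega_{ij}x_{ij}=\tr AP=S_+,\qquad\sum\omega_{ij}y_{ij}=\tr AQ=-S_- .
\]
The form $x^2+xy+y^2$ is convex and non-negative, so Jensen's inequality yields
\begin{equation}\label{low}
S_+^2-S_+S_-+S_-^2\le\Delta\,\mathcal{L}(A).
\end{equation}

Combine \eqref{up}, \eqref{diag} and \eqref{low}, and let $\varepsilon\to0$. We obtain
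\[
(S_--S_+/2)^2\le S_+^2-S_+S_-+S_-^2\le(T+R)(2T+R)\le(3T/2+R)^2 .
\]
As $S_+\le T$, this gives $S_--R\le2T$. When $t=0$, \eqref{up} and \eqref{low} give $S_+^2-S_+S_-+S_-^2\le T^2$. This inequality can be written as
\begin{equation}\label{ell2}
(S_++S_-)^2+3(S_+-S_-)^2\le4T^2,
\end{equation}
so $S_++S_-\le2T$. $\square$

\medskip
\noindent{\bf Proof of Theorem \ref{main}}

Let $I_1,\dots,I_{2^n}$ be the dyadic intervals of length $2^{-n}$, and let $V_n$ be the span of their indicators. The compression of $K$ to $V_n$ has the symmetric doubly stochastic matrix $A^{(n)}_{ij}=2^nP(U\in I_i,V\in I_j)$. Let $a_k^{(n)}$ and $b_k^{(n)}$ be its positive eigenvalues and the absolute values of its negative ones, ordered and completed by zeros. They are given by \eqref{ab} with $E\subset V_n$. The spaces $V_n$ increase, and the projections onto them converge to the identity uniformly on the unit sphere of each finite-dimensional space. Hence
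\begin{equation}\label{conv}
a_k^{(n)}\uparrow a_k,\qquad b_k^{(n)}\uparrow b_k .
\end{equation}
Since powers of $A^{(n)}$ have non-negative traces, monotone convergence gives
\begin{equation}\label{odd}
\sum b_k^m\le\sum a_k^m\qquad\text{for every odd integer } m\ge1 .
\end{equation}

Let $c_n$ be equal to $2^nA^{(n)}_{ij}$ on $I_i\times I_j$. These checkerboard densities form a martingale on $[0,1]^2$. By Lemma \ref{matrix} and \eqref{conv},
\[
\iint c_n^2=\tr (A^{(n)})^2\le2\sum_k(a_k^{(n)})^{3/2}\le2T .
\]
So $c_n$ converges in $L^2$ to a function $c$. Its integral over each dyadic square is the probability of that square, so $c$ is a density of $C$. Thus $K$ is a Hilbert--Schmidt operator and $\iint c^2=S_++S_-$. Lemma \ref{matrix} and \eqref{conv} give \eqref{ell}, and its equivalent form \eqref{ell2} gives \eqref{two}.

If equality holds in \eqref{two}, then \eqref{ell2} forces $S_+=S_-=T$. From $S_+=T$, all non-zero $a_k$ are equal to $1$. Let $r$ be their number. By \eqref{odd}, $\sum b_k\le r=\sum b_k^2$. So all non-zero $b_k$ are equal to $1$, and there are $r$ of them. The converse is immediate. $\square$

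\medskip
\noindent{\bf Proof of Lemma \ref{fold}}

Let $X$ be uniform on $\T$, and let $Z$ have law $\mu$ and be independent of $X$. Put $U=2\|X\|$ and $V=2\|X+Z\|$, where $\|\cdot\|$ is the distance to the nearest integer. Both variables are uniform on $[0,1]$. Since $\mu$ is even,
\[
\mathbb{E}(\cos k\pi V\mid X)=\hat\mu(k)\cos2\pi kX=\hat\mu(k)\cos k\pi U .
\]
So $K\varphi_k=\hat\mu(k)\varphi_k$. Expanding $C(u,v)=\langle\I_{[0,u]},K\I_{[0,v]}\rangle$ in the cosine basis gives \eqref{sine}. If $\mu$ is carried by a null set $E=-E$, then almost surely one of the numbers $(U\pm V)/2$ belongs to $E$ modulo $1$. This confines $(U,V)$ to a set of area zero. $\square$

\medskip
\noindent{\bf Two lemmas on trigonometric polynomials}

Let $\D_d$ be the set of non-negative trigonometric polynomials $H$ on $\T^d$ with integral $1$ and $H(-x)=H(x)$. The last condition says that the Fourier coefficients are real. For $f\ge0$ put $J(f)=\int f^{2/3}$. The functional $J$ is subadditive, is multiplicative over separate variables, and is at most $1$ on probability densities. A density with small $J$ has most of its mass on a small set.

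The Fej\'er kernel $F_n\in\D_1$ has coefficients $(1-|k|/n)_+$ and satisfies $F_n(x)\le\min(n,1/(4nx^2))$ for $|x|\le1/2$. Splitting the integral at $|x|=1/(2n)$ gives
\begin{equation}\label{fej}
J(F_n)\le4n^{-1/3}.
\end{equation}
For an odd prime $q$ we write $\F_q=\mathbb{Z}/q\mathbb{Z}$, $\chi(x)=e^{2\pi ix/q}$, and $W(\xi)=\prod_i(1-|\xi_i|/q)_+$ for an integer vector $\xi$.

\begin{lemma}\label{line}
Let $H\in\D_d$, $N\ge1$ and $H_L(x)=H(x,Lx,\dots,L^{d-1}x)$. For all large integers $L$, the polynomial $H_L$ belongs to $\D_1$, has the same non-zero Fourier coefficients as $H$ with the same multiplicities, and satisfies $\hat H_L(k)=\hat H(k,0,\dots,0)$ for $|k|\le N$. Moreover, $J(H_L)\to J(H)$ as $L\to\infty$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{line}}

The map $\xi\mapsto\sum_i\xi_iL^{i-1}$ is one-to-one on any given finite subset of $\mathbb{Z}^d$ when $L$ is large. This proves the first assertions. It also shows that $\int G_L\to\int G$ for every trigonometric polynomial $G$. By uniform approximation the same holds for every continuous $G$, and we take $G=H^{2/3}$. $\square$

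\medskip
The second lemma is the step that reverses signs. Fix a non-square $\nu\in\F_q$, and put $\mathcal{N}(z)=z_1^2-\nu z_2^2$ and $\mathcal{N}^*(\zeta)=(\zeta_1^2-\zeta_2^2/\nu)/4$ on $\F_q^2$.

\begin{lemma}\label{flip}
Let $h\in\D_2$ satisfy $\hat h(k,l)=0$ for $|l|\ge q$. There is $H\in\D_5$ with $J(H)\le64(J(h)+1/q)$ such that, for $\xi=(\alpha,\zeta)\in\mathbb{Z}\times\mathbb{Z}^2$,
\begin{equation}\label{Hhat}
\hat H(k,l,\xi)=\begin{cases}
\hat h(k,0)\,\I(\xi=0)&\text{if } l=0,\\[2pt]
\hat h(k,l)\,W(\xi)\big(q^{-2}-q^{-1}\I(\alpha l=\mathcal{N}^*(\zeta)\text{ in }\F_q)\big)&\text{if } l\ne0 .
\end{cases}
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{flip}}

The form $\mathcal{N}$ is the norm of the field with $q^2$ elements. It takes the value $0$ once and every other value $q+1$ times. Hence
\begin{equation}\label{gauss}
\sum_{z\in\F_q^2}\chi(\gamma\mathcal{N}(z))=-q\qquad\text{for }\gamma\ne0 .
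\end{equation}
Completing the squares gives $\sum_z\chi(\gamma\mathcal{N}(z)+\zeta\cdot z)=-q\chi(-\mathcal{N}^*(\zeta)/\gamma)$. For $v=(r,z)\in\F_q\times\F_q^2$ with $r\ne0$, put $\phi(v)=\mathcal{N}(z)/r$. For $l\ne0$ in $\F_q$ we get
\begin{equation}\label{phase}
q^{-3}\sum_{r\ne0}\sum_z\chi(l\phi(v)+\xi\cdot v)=-q^{-2}\sum_{r\ne0}\chi\big(r(\alpha-\mathcal{N}^*(\zeta)/l)\big)
=q^{-2}-q^{-1}\I(\alpha l=\mathcal{N}^*(\zeta)).
\end{equation}
Define $h_v(x,\theta)=h(x,\theta-\phi(v)/q)$ when $r\ne0$, and $h_v(x,\theta)=\int h(x,\theta')d\theta'$ when $r=0$. Set
\[
H(x,\theta,y)=q^{-3}\sum_{v\in\F_q^3}h_v(x,\theta)\prod_{i=1}^3F_q(y_i-v_i/q).
\]
This is a non-negative trigonometric polynomial with integral $1$, and
\[
\hat H(k,l,\xi)=W(\xi)\,q^{-3}\sum_v\hat h_v(k,l)\chi(-\xi\cdot v).
\]
For $l=0$ we have $\hat h_v(k,0)=\hat h(k,0)$ for all $v$. The sum then vanishes unless $\xi\equiv0$ modulo $q$, and the only such $\xi$ with $W(\xi)\ne0$ is $0$. For $0<|l|<q$ the terms with $r=0$ vanish, and the complex conjugate of \eqref{phase} applies. This proves \eqref{Hhat}. The coefficients are real, so $H\in\D_5$. Finally, \eqref{fej} gives
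\[
J(H)\le q^{-2}(4q^{-1/3})^3\sum_vJ(h_v)\le64(J(h)+1/q).\qquad\square
\]

\medskip
\noindent{\bf Proof of Theorem \ref{dich}}

Under statement 1, monotonicity shows that $\Phi(t)/t^{3/2}$ is bounded below on $(0,1]$ by a positive constant. So statement 2 follows from Theorem \ref{main}. Statement 2 clearly implies statement 3. Suppose now that statement 1 fails. It still fails for $\Phi(t)+t^2$, so we may assume that $\Phi(t)\ge t^2$. By Bertrand's postulate there is a prime $q\in[t^{-1/2},2t^{-1/2}]$, and then $q^3\Phi(q^{-2})\le8\Phi(t)/t^{3/2}$. Therefore
\begin{equation}\label{prime}
\liminf_{q\to\infty,\ q\text{ prime}}q^3\Phi(q^{-2})=0 .
\end{equation}
For an even density or probability measure $f$ on a torus, write $\Sigma(f)=\sum_{\xi\ne0}\Phi(\hat f(\xi)_+)$.

\smallskip
\emph{Claim.} For any $f\in\D_1$, $N\ge1$ and $\eta>0$, there is $\tilde f\in\D_1$ with
\[
\max_{|k|\le N}|\hat{\tilde f}(k)-\hat f(k)|<\eta,\qquad\Sigma(\tilde f)<\Sigma(f)+\eta,\qquad J(\tilde f)<\eta .
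\]

Choose a Fej\'er kernel $F$ with $\hat F\ge1/2$ wherever $\hat f\ne0$, and put $f_w=(1-w)f+wF$. Since $\Phi$ is continuous, we can fix $w\in(0,1)$ so small that
\[
2w<\eta,\qquad\Sigma(f_w)<\Sigma(f)+\eta/2,\qquad64w^{2/3}<\eta/3 .
\]
The product $\prod_{i=1}^n(1+\frac w2\cos2\pi\theta_i)$ has coefficients in $[0,w/4]$ at all non-zero frequencies. Its value of $J$ is the $n$-th power of a number that is less than $1$ by strict concavity. So Lemma \ref{line} gives $g\in\D_1$ with $|\hat g(l)|\le w/4$ for $l\ne0$ and $64J(g)<\eta/3$. Choose a Fej\'er kernel $G$ with $\hat G\ge1/2$ wherever $\hat g\ne0$, and set
\[
h(x,\theta)=(1-w)f(x)g(\theta)+wF(x)G(\theta).
\]
Then $h\in\D_2$, $\hat h(k,0)=\hat f_w(k)$ and $J(h)\le J(g)+w^{2/3}$. Moreover,
\begin{equation}\label{pos}
0\le\hat h(k,l)\le1\qquad\text{for } l\ne0 .
\end{equation}
Indeed, the second term of $h$ has non-negative coefficients. Where $\hat f(k)\hat g(l)\ne0$ and $l\neq 0$, it contributes at least $w/4$, while the first term contributes at least $-w/4$.

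Let $n_h$ be the number of non-zero coefficients of $h$, and apply Lemma \ref{flip} with a large prime $q$. By \eqref{Hhat} and \eqref{pos}, $H$ has at most $8n_hq^3$ positive coefficients with $l\ne0$, and none of them exceeds $q^{-2}$. Thus
\[
\Sigma(H)\le\Sigma(f_w)+8n_hq^3\Phi(q^{-2}),\qquad J(H)<2\eta/3+64/q .
\]
The number $n_h$ does not depend on $q$. By \eqref{prime} we can choose $q$ so that $\Sigma(H)<\Sigma(f)+\eta$ and $J(H)<\eta$. Since $\hat H(k,0,0)=\hat f_w(k)$ is within $2w$ of $\hat f(k)$, Lemma \ref{line} proves the claim with $\tilde f=H_L$.

\smallskip
Let $\mathcal{X}$ be the closure, for weak convergence of probability measures on $\T$, of the set $\{f\in\D_1:\Sigma(f)<1\}$. It is a compact metrizable space that contains Lebesgue measure. Its elements are even, and satisfy $\Sigma(\mu)\le1$ by Fatou's lemma. Let $\mathcal{U}_n$ consist of those $\mu\in\mathcal{X}$ for which some open set $O$ has $|O|<1/n$ and $\mu(O)>1-1/n$. By the portmanteau theorem, $\mathcal{U}_n$ is open in $\mathcal{X}$. For $f\in\D_1$, the open set $O=\{f>1\}$ satisfies $|O|\le J(f)$ and $\int_{\T\setminus O}f\le J(f)$. So the claim shows that $\mathcal{U}_n$ is dense in $\mathcal{X}$.

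By Baire's theorem, some $\mu$ belongs to every $\mathcal{U}_n$. This measure is singular. Since $\Phi(t)\ge t^2$, we have $\hat\mu(k)_+\to0$. The sine copula of Lemma \ref{fold} is therefore singular and has $\sum\Phi(a_k)\le\Phi(1)+1$. Hence statement 3 fails. $\square$

\medskip
\noindent{\bf Proof of Theorem \ref{local}}

Apply the inequality $S_--R\le2T$ of Lemma \ref{matrix} to $A^{(n)}$. The function $b\mapsto b(b-t)_+$ is continuous and non-decreasing, and $a\mapsto a^{3/2}\I(a>t^2)$ is non-decreasing. So \eqref{conv} gives \eqref{loc}. The case $t=0$ is \eqref{lp} for $p=3/2$. For $p>3/2$, multiply \eqref{loc} by $t^{2p-4}$ and integrate over $t>0$. This gives
\[
\frac{1}{(2p-3)(2p-2)}\sum b_k^{2p-1}\le\frac{2}{2p-3}\sum a_k^p,
\]
which is \eqref{lp}.

For the last assertion we describe an example that will be used again. Let $n\ge2$. Identify the Hermitian $n\times n$ matrices over $\F_{q^2}$, as a vector space over $\F_q$, with $\F_q^{n^2}$. For $z\in\F_{q^2}^n$ the map $B\mapsto z^*Bz$ is linear, so it equals $B\cdot v(z)$ for some $v(z)\in\F_q^{n^2}$. Let $\mu$ be the law of $v(z)$ for uniform $z$. A Hermitian form of rank $j$ becomes $z_1\bar z_1+\dots+z_j\bar z_j$ in a suitable basis. By \eqref{gauss},
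\begin{equation}\label{herm}
\hat\mu(B)=\mathbb{E}\chi(-z^*Bz)=(-q)^{-\operatorname{rank}B}.
\end{equation}
In particular $\mu$ is even. A form of rank $j$ is determined by its radical, which has codimension $j$, and by a form on the quotient. So the number $N_j$ of such forms satisfies
\begin{equation}\label{count}
N_j\le\binom nj q^{2j(n-j)}q^{j^2}=\binom njq^{j(2n-j)},\qquad N_1\ge q^{2n-2}(q-1).
\end{equation}

Take $n=2$, and consider the checkerboard copula with doubly stochastic matrix $(\mu(v-v'))_{v,v'}$. Its non-zero eigenvalues are the numbers \eqref{herm}. Put $t=1/(q\sqrt\kappa)$. The only eigenvalue above $\kappa t^2=q^{-2}$ is the simple eigenvalue $1$. The left side of \eqref{loc} is at least $(q-1)(1-\kappa^{-1/2})$, which is unbounded in $q$. $\square$

\medskip
\noindent{\bf Proof of Theorem \ref{expo}}

Let $\sigma$ denote the right side of \eqref{sig}. If $\sum a_k^p<\infty$, then $\sum b_k^\sigma<\infty$. This follows from \eqref{odd} in the first and last cases, and from \eqref{lp} in the other two. It remains to construct the sine copulas. For $p\le1$, take $\lambda_k$ to be a negative multiple of $1/(k\log^2(k+1))$ with $\sum|\lambda_k|\le1/2$. An example for $p=2m$ serves for all $p\in[2m,2m+1]$. So we may assume that $p\in(1,2]$ or $p=2m$, and then $1<p<\sigma$.

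We will show that there is a family of polynomials $f\in\D_1$ such that
\begin{equation}\label{goal}
\sup_f\|\hat f_+\|_{\ell^p}=M<\infty\qquad\text{and}\qquad\sup_f\|\hat f_-\|_{\ell^s}=\infty\quad\text{for every } s\in[p,\sigma).
\end{equation}
This is enough. Choose $s_j\uparrow\sigma$ with $s_1\ge p$, and members $f_j$ of the family with $\|(\hat f_j)_-\|_{\ell^{s_j}}\ge4^j$. Put $f=\sum_{j\ge1}2^{-j}f_j$ and $u=\sum_{j\ge1}2^{-j}(\hat f_j)_+$. Then $\|u\|_{\ell^p}\le M$, $\hat f_+\le u$ and $2^{-j}(\hat f_j)_-\le\hat f_-+u$. Hence $\|\hat f_-\|_{\ell^{s_j}}\ge2^j-M$, so $\hat f_-\notin\ell^s$ for all $s<\sigma$. Lemma \ref{fold} gives the required copula. Its density is $\frac12f(\frac{u-v}2)+\frac12f(\frac{u+v}2)$.

By Lemma \ref{line}, it suffices to obtain \eqref{goal} with polynomials in $\D_d$ for some $d$. It also suffices to obtain it with even probabilities $\mu$ on $\F_q^d$, where $d$ is fixed and $q$ varies. Indeed, the polynomial $\sum_v\mu(v)\prod_iF_q(y_i-v_i/q)\in\D_d$ has coefficients $W(\xi)\hat\mu(\xi\bmod q)$. Each class modulo $q$ contains at most $2^d$ vectors with $W>0$, and one with $W\ge2^{-d}$. So the norms in \eqref{goal} change by factors that are bounded independently of $q$.

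\begin{itemize}
\item Case 1: $1<p\le3/2$. Fix an integer $d\ge2$ with $d(p-1)\ge p/2$, and let $q>2d$. Put
\[
\Gamma=\{(x,x^3,\dots,x^{2d-1}):x\in\F_q,\ x\ne0\},\qquad X(v)=\sum_{\gamma\in\Gamma}\chi(\gamma\cdot v).
\]
As $\Gamma=-\Gamma$, the function $X$ is real and even. Weil's theorem \cite[Theorem 5.38]{LN} states that $|\sum_{x\in\F_q}\chi(\pi(x))|\le(r-1)\sqrt q$ for every polynomial $\pi$ of degree $r\ge1$ prime to $q$. Hence $|X(v)|\le\beta:=2d\sqrt q$ for $v\ne0$, while $X(0)=q-1$. Thus
\[
\mu(v)=\frac{1}{Zq^d}\Big(1-\frac{X(v)}\beta+\frac q\beta\,\I(v=0)\Big),\qquad Z=1+\frac{q^{1-d}}\beta\in[1,2],
\]
is an even probability on $\F_q^d$. For $\xi\ne0$,
\[
\hat\mu(\xi)=\frac{q^{1-d}-\I(\xi\in\Gamma)}{Z\beta}.
\]
Therefore $\sum\hat\mu_+^p\le1+q^{d+p(1/2-d)}\le2$. On the other hand, $\sum\hat\mu_-^s\ge(q-1)(4\beta)^{-s}$, which tends to infinity for $s<2$.

\item Case 2: $3/2<p\le2$. Let $D=\lceil q^{2p-3}\rceil$, so that $2\le D\le q$. Apply Lemma \ref{flip} to $h(x,\theta)=F_D(\theta)$. Apart from the constant term, $H$ has at most $16Dq^3$ positive coefficients, each at most $q^{-2}$. So $\sum\hat H_+^p\le1+16Dq^{3-2p}\le33$.

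For each $l$ with $0<|l|\le D/2$ and each $\zeta$ with $|\zeta_1|,|\zeta_2|<q/2$, there is one $\alpha$ with $|\alpha|<q/2$ and $\alpha l=\mathcal{N}^*(\zeta)$ in $\F_q$. For it, \eqref{Hhat} gives $\hat H(0,l,\alpha,\zeta)\le-1/(32q)$. There are at least $Dq^2/2$ such frequencies. Hence $\sum\hat H_-^s\ge\frac12q^{2p-1}(32q)^{-s}$, which tends to infinity for $s<2p-1$.

\item Case 3: $p=2m$. Use the measure \eqref{herm} with $n=m+1$. For even $j\ge2$ we have $2n-j\le p$. By \eqref{count},
\[
\sum\hat\mu_+^p=\sum_{j\text{ even}}N_jq^{-jp}\le2^n,\qquad\sum\hat\mu_-^s\ge q^{2m}(q-1)q^{-s}.
\]
The last quantity tends to infinity for $s<2m+1$. $\square$
\end{itemize}

\noindent{\bf Proof of Theorem \ref{mix}}

If $\psi_n<\infty$ for some $n$, then $C^n$ has a bounded density. So $K^n$ is a Hilbert--Schmidt operator, and $\sum\lambda_k^{2n}<\infty$.

Conversely, suppose that $\sum(\lambda_k)_+^p<\infty$, and let $m\ge p$ be odd. By \eqref{odd}, $\sum|\lambda_k|^m\le2\sum a_k^m<\infty$. In particular $\lambda_k\to0$. If $|\lambda_k|=1$ for some $k\ge1$, then $\cos k\pi V=\lambda_k\cos k\pi U$ almost surely. Squaring gives $\lambda_{2k}=1$, and repeating this step contradicts $\lambda_k\to0$. Thus $\rho<1$. For $n\ge m$, the density of $C^n$ is the uniformly convergent series $1+2\sum\lambda_k^n\cos k\pi u\cos k\pi v$. Therefore
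\[
\psi_n\le2\sum|\lambda_k|^n\le4\rho^{\,n-m}\sum a_k^m .\qquad\square
\]

\end{document}
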